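# Nearly Linear Convergence of the Generalized Proximal Point Algorithm by Relaxation Alone: Convex Problems in Fixed Dimension

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the generalized proximal point algorithm (PPA) with a fixed proximal parameter and unbounded relaxation factors. We give an explicit rule that selects these factors from the norms of past residuals. It uses one resolvent per iteration and never rejects an iterate. For every closed proper convex function on $\mathbb R^d$ that has a minimizer, the rule reaches a residual $\varepsilon$ within $O(\log^{10d+5}(1/\varepsilon))$ iterations. No strong convexity, growth condition or error bound is required. The hidden constant depends on $d$ and is very large. The result extends to maximal monotone operators in Hilbert space that satisfy a three-point angle condition and have finite effective dimension. In finite dimension it covers gradient descent on smooth convex functions, as well as the Douglas–Rachford method and the generalized alternating direction method of multipliers for convex problems with a suitable smooth or strongly convex term. Without the angle condition, we show that no choice of relaxation factors improves the exponent in the known $O(1/n)$ bound for the squared residual, even for fixed operators in the plane.

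**Key words:** Convex Optimization, Proximal Point Algorithm, Over-relaxation, Operator Splitting Methods, Convergence Rate

## 1 Introduction

Let $\mathcal H$ be a real Hilbert space and let $T:\mathcal H\to2^{\mathcal H}$ be maximal monotone. We consider the problem
$$0\in T(v), \tag{1}$$
whose solution set $Z$ is assumed to be nonempty. Fix $\lambda>0$ and write $J_\lambda^T=(I+\lambda T)^{-1}$. The generalized PPA is
$$v_{n+1}=\gamma_nJ_\lambda^T(v_n)+(1-\gamma_n)v_n. \tag{2}$$
The choice $\gamma_n\equiv1$ gives the classical PPA [22]. Suitable choices of $T$ give the Douglas–Rachford and Peaceman–Rachford methods [16] and the generalized alternating direction method of multipliers (ADMM) [9]. A larger $\lambda$ usually makes the subproblem harder, whereas $\gamma_n$ can be changed at no cost.

Corman and Yuan [6] measured accuracy by the Yosida approximation $T_\lambda=(I-J_\lambda^T)/\lambda$. They proved $\|T_\lambda(v_n)\|^2=O(1/n)$ for constant $\gamma\in(0,2)$, and linear convergence for strongly monotone $T$. They also admitted some $\gamma>2$ under further assumptions, motivated by the following example.

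**Example 1** ([6]). *Let $T(x_1,x_2)=\big(x_1^3/(1+x_1^2),\ x_2^3/(1+|x_2|^3)\big)$. Its only root is the origin, where its Jacobian vanishes.*

In their experiments, factors beyond the range of their theory still worked on this example and were sometimes faster. Bounded factors, however, cannot change the order of convergence. Since $\|T_\lambda(v)\|\le\|v\|^3$, they give $\|v_n\|\ge cn^{-1/2}$ unless an iterate hits the root exactly. This suggests asking how fast (2) can be on degenerate problems when the factors are unrestricted.

Our purpose is to show that it can be *nearly linear*, meaning that the number of iterations is polynomial in $\log(1/\varepsilon)$. Let $T=\partial f$, where $f$ is any closed proper convex function on $\mathbb R^d$ with a minimizer. The rule of Section 3 gives
$$\min_{k\le n}\lambda\|T_\lambda(v_k)\|\le32\operatorname{dist}(v_0,Z)\,2^{-c_d\,n^{1/(10d+5)}}, \tag{3}$$
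where $c_d>0$ depends only on $d$. In this case the rule needs to know $d$ and nothing else. If $T$ is also semialgebraic, as in Example 1, the whole sequence $(v_n)$ converges at a rate of the same form. Theorem 4.4 proves these statements for a wider class of operators, described by Assumptions 1 and 2 below. The constants are far too large for computation; the theorem describes what the scheme (2) is capable of.

We briefly review related results. For general monotone operators the $O(1/n)$ bound is sharp [8, 13]. Hölder error bounds give polynomial rates for averaged iterations [4]. For convex minimization, the silver stepsizes of Altschuler and Parrilo [2] give the dimension-free rate $O(n^{-1.27\ldots})$, and Wang, Ma, Yang and Zhou [23] transferred it to (2). This exponent is optimal for gradient descent with predetermined steps [14] and can be improved by adaptive steps [1]. All these rates are polynomial in $n$.

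The closest result is due to Davis, Drusvyatskiy and Jiang [7]. They interlace short gradient steps with long Polyak steps and obtain local nearly linear convergence. They do not need convexity, but they assume smoothness, fourth-order growth and a constant rank condition on the Hessian. For convex problems, (3) is global and needs none of these assumptions. Cutting-plane methods have better complexity in fixed dimension [19], but they may query arbitrary points. The scheme (2) can move only along its current residual.

Several ingredients of our proof have precedents. Nested long and short steps appear in [2, 7] and in telescopic projective integration [11]. Geometrically decreasing steps are classical for subgradient methods [12]. Lemma 2.2 is a comparison of explicit and implicit steps of the kind surveyed in [20], and Lemma 2.3 is an operator analogue of Ekeland's principle [10]. Our use of dimension is inspired by the geometry of steepest descent curves [17] and by Rankin's bound on pairwise obtuse vectors [21]. The main new point is Proposition 4.3. A long step may increase the residual, and repairing this may require further long steps, but such repairs can be nested at most $2d$ times.

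Section 2 contains the assumptions and basic estimates. Section 3 states the rule, and Section 4 analyzes it. Section 5 treats special cases. Section 6 shows that the angle condition cannot be omitted, and Section 7 concludes.

## 2 Preliminaries

### 2.1 Yosida approximation

Put $G=\lambda T_\lambda=I-J_\lambda^T$. Then $Z=G^{-1}(0)$, and (2) reads
$$v_{n+1}=v_n-\gamma_nGv_n. \tag{4}$$
We call $\rho_n=\|Gv_n\|$ the *residual*. The map $G$ is firmly nonexpansive:
$$e(x,y):=\langle Gx-Gy,x-y\rangle\ge\|Gx-Gy\|^2. \tag{5}$$
Conversely, every firmly nonexpansive map on $\mathcal H$ arises in this way. In particular, $G$ is $1$-Lipschitz and maximal monotone, so $I+tG$ is bijective for every $t>0$. See [3] for these facts.

**Proposition 2.1** *If $0<\gamma_n\le2$, then $\rho_{n+1}\le\rho_n$. If $z'+tGz'=z$ with $t>0$, then $\|Gz'\|\le\|Gz\|$.*

**Proof** The first assertion follows from (5) and the identity
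$$\rho_{n+1}^2=\rho_n^2-\tfrac{2}{\gamma_n}e(v_{n+1},v_n)+\|Gv_{n+1}-Gv_n\|^2 .$$
For the second, monotonicity gives $\langle Gz-Gz',Gz'\rangle\ge0$. □

### 2.2 Assumptions

The first assumption limits the rotation of $T$.

**Assumption 1** *There is $\kappa\ge1$ such that, for all $x,y,z\in\mathcal H$,*
$$\langle Gy-Gz,x-y\rangle\le\kappa\big(e(x,z)+\|Gy-Gz\|^2\big).$$

**Remark** Suppose that $T$ is angle-bounded with constant $\vartheta$ (see [5]), that is,
$$\langle q-r,a-b\rangle\le\vartheta\langle p-r,a-c\rangle\qquad(p\in Ta,\ q\in Tb,\ r\in Tc).$$
Write $x=a+\lambda p$, $y=b+\lambda q$ and $z=c+\lambda r$. Since $\langle q-r,p-q\rangle\le\frac14\|p-r\|^2$, Assumption 1 holds with $\kappa=\max\{1,\vartheta\}$. Adding three subgradient inequalities shows that a subdifferential has $\vartheta=1$. Thus **every subdifferential satisfies Assumption 1 with $\kappa=1$**.

The second assumption says that $T$ is degenerate in only finitely many directions. We call $d$ the effective dimension.

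**Assumption 2** *There are an integer $d\ge1$, an orthogonal projection $P$ of rank at most $d$, and $\mu\ge0$ such that, for all $x,y\in\mathcal H$,*
$$\|x-y\|\le\|P(x-y)\|+\mu\|Gx-Gy\|.$$

**Remark** **If $\mathcal H=\mathbb R^d$, this always holds**, with $P=I$ and $\mu=0$. It also holds in any Hilbert space if, for some $\alpha>0$,
$$\langle p-q,a-b\rangle\ge\alpha\|(I-P)(a-b)\|^2\qquad(p\in Ta,\ q\in Tb). \tag{6}$$
Indeed, let $x=a+\lambda p$ and $y=b+\lambda q$. Then (6) gives
$$\|a-b\|^2\le\|a-b\|\big(\|P(a-b)\|+(\alpha\lambda)^{-1}\|Gx-Gy\|\big),$$
so one may take $\mu=2+(\alpha\lambda)^{-1}$. The strong monotonicity assumed in [6] is the case $P=0$.

### 2.3 Some preliminary properties

For $a\ge0$ define
$$C_a=\{z:\|Gz\|\le a\},\qquad h_a(v)=\operatorname{dist}(v,C_a),\qquad e_a(v)=\inf_{z\in C_a}e(v,z).$$
Each $C_a$ contains $Z$. The functions $h_a$ and $e_a$ are nonnegative and nonincreasing in $a$. By (5),
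$$\|Gv\|\le a+h_a(v),\qquad e_a(v)\ge(\|Gv\|-a)_+^2. \tag{7}$$

Let $(v_n)$ satisfy (4) with arbitrary positive factors. *Step $n$* is the passage from $v_n$ to $v_{n+1}$. For an interval of steps $\mathcal I=[n_0,n_1)$, put
$$\Gamma(\mathcal I)=\sum_{n\in\mathcal I}\gamma_n,\qquad S(\mathcal I)=\sum_{n\in\mathcal I}\gamma_n^2\rho_n^2,\qquad E_a(\mathcal I)=\sum_{n\in\mathcal I}\gamma_ne_a(v_n).$$
The *iterates of $\mathcal I$* are $v_{n_0},\dots,v_{n_1}$.

The sets $C_a$ need not be convex. Nevertheless, they obey the same distance estimate as the solution set.

**Lemma 2.2** *For every $a\ge0$ and $\mathcal I=[n_0,n_1)$,*
$$h_a(v_{n_1})^2+2E_a(\mathcal I)\le h_a(v_{n_0})^2+S(\mathcal I). \tag{8}$$
*Moreover, let $\sigma=\rho_{n_0}$. For each iterate $v_k$ of $\mathcal I$ there is $z_k\in C_\sigma$ with*
$$\|v_k-z_k\|\le\sqrt{S(\mathcal I)},\qquad\|z_k-v_{n_0}\|\le\sigma\Gamma(\mathcal I). \tag{9}$$

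**Proof** Take $z_{n_0}\in C_a$ and define $z_{n+1}$ by $z_{n+1}+\gamma_nGz_{n+1}=z_n$. By Proposition 2.1, all these points lie in $C_a$. Expanding both squared distances around $v_n-z_{n+1}$ gives
$$\|v_{n+1}-z_{n+1}\|^2=\|v_n-z_n\|^2-2\gamma_ne(v_n,z_{n+1})+\gamma_n^2\rho_n^2-\gamma_n^2\|Gz_{n+1}\|^2.$$
Summing and taking the infimum over $z_{n_0}$ proves (8). The choice $a=\sigma$, $z_{n_0}=v_{n_0}$ proves (9). □

The next lemma is the only place where Assumption 1 is used.

**Lemma 2.3** *Under Assumption 1, for $0\le a<b$ and $x\in\mathcal H$,*
$$e_a(x)\ge\frac{b-a}{2\kappa}\,h_b(x).$$

**Proof** Fix $z\in C_a$. We show that $(b-a)h_b(x)\le2\kappa e(x,z)$. If $e(x,z)=0$, then $Gx=Gz$ and $h_b(x)=0$. Otherwise put $t=2\kappa e(x,z)/(b-a)^2$, and let $y$ solve
$$y+tp=x,\qquad p=Gy-Gz.$$
Monotonicity gives $\langle Gx-Gz-p,p\rangle\ge0$. Hence $\|p\|^2\le\|Gx-Gz\|^2\le e(x,z)$. Assumption 1 now yields $t\|p\|^2\le2\kappa e(x,z)$, that is, $\|p\|\le b-a$. Therefore $y\in C_b$ and $h_b(x)\le\|x-y\|\le t(b-a)$. □

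## 3 A rule for the relaxation factors

From here to the end of Section 4, Assumptions 1 and 2 are in force. Fix an integer
$$K\ge\max\{2^{26}\kappa d^2,\ \mu\}. \tag{10}$$
For integers $0\le i\le m$ define
$$q_{m,i}=\min\{m+2,\ (i+1)(i+2)\},\qquad t_{m,i}=32\kappa\,q_{m,i}\,2^{m-i},\qquad N_m=K^6(m+2)^2.$$

The rule is a recursive procedure acting on the single sequence (4). The *clock* is the sum of all relaxation factors used so far, including those used in recursive calls.

> **Procedure HALVE.** Let $\sigma>0$ be the current residual.
>
> For $m=0,1,2,\dots$ (*trial $m$*), and within it for $i=0,\dots,m$ (*stage $(m,i)$*), repeat the following *round* until the clock has advanced by at least $t_{m,i}$ since the stage began.
>
> 1. Perform one step of (4) with $\gamma_n=t_{m,i}/N_m$.
> 2. While the current residual exceeds $K\sigma$, call HALVE.
> 3. If the current residual is at most $\sigma/2$, return.

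**The rule.** Starting from $v_0$, call HALVE repeatedly while the residual is positive. If a root is reached, continue with $\gamma_n=1$.

Each call performs a step before it makes another call. The sequence $(v_n)$ is therefore well defined, even before we know that calls return. Each iteration evaluates one resolvent, and the rule reads only the numbers $\rho_n$.

We call $\sigma$ the *level* of a call. The steps made in its item 1 are its *own steps*, and the calls made in its item 2 are its *subcalls*. Three facts follow directly from the definition.

- An own step starts at a residual in $(\sigma/2,K\sigma]$.
- A subcall has level greater than $K\sigma$.
- Stage $(m,i)$ begins with an own step and contains at most $N_m$ own steps.

For a call of level $\sigma$, put
$$R_m=2^{m-2}\sigma,\qquad r_{m,i}=2^{-i}R_m.$$
Trial $m$ tests the guess that $C_{\sigma/4}$ is within distance $R_m$. If the guess is right, each stage halves the distance to a slightly larger set $C_a$. Since $\sum_{i\ge0}(i+1)(i+2)2^{-i}=16$, we have
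$$\sigma t_{m,i}=128\kappa\,q_{m,i}\,r_{m,i},\qquad\sigma\sum_{i=0}^mt_{m,i}\le2^{11}\kappa R_m. \tag{11}$$

## 4 Nearly linear convergence

An *initial segment* of a call is a nonempty finite interval of steps that begins with the first step of the call and is executed before the call returns. It includes steps made in recursive calls. Its *trial* is the trial $m$ of the given call during which its last step is made. Its *radius* is $R_m$.

### 4.1 Estimates for one call

The first result shows that the progress made in an unsuccessful trial outweighs the possible overshoot of the next one.

**Proposition 4.1** *Let $\mathcal I$ be an initial segment of a call of level $\sigma$, with trial $m$ and radius $R$. Then:*

1. $\sqrt{S(\mathcal I)}\le\dfrac{R}{K(m+2)}$.
2. *If $m\ge1$, then $h_{\sigma/4}(v_n)>R/8$ for every step $n$ of stage $(m-1,0)$, and $E_{\sigma/4}(\mathcal I)\ge R^2/4$.*
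3. $S(\mathcal I)\le E_{\sigma/4}(\mathcal I)/16$.

**Proof** We use induction on the length of $\mathcal I$, for all calls at once. Write $S^{\rm own}$ for the contribution of own steps to $S$.

Let $\mathcal I'\subset\mathcal I$ be an interval that begins with an own step, taken from the point $x$. It consists of own steps and initial segments of subcalls, and these segments are shorter than $\mathcal I$. A subcall has level $\sigma'\ge4\sigma$, so $E_{\sigma'/4}\le E_\sigma$. The induction hypothesis gives
$$S(\mathcal I')\le S^{\rm own}(\mathcal I')+E_\sigma(\mathcal I')/16 .$$
By (8), $2E_\sigma(\mathcal I')\le h_\sigma(x)^2+S(\mathcal I')$. Hence
$$S(\mathcal I')\le2S^{\rm own}(\mathcal I')+h_\sigma(x)^2/16. \tag{12}$$

*Assertion 1.* By (10) and (11), the own steps of stage $(k,i)$ contribute at most
$$\frac{K^2\sigma^2t_{k,i}^2}{N_k}=\Big(\frac{\sigma t_{k,i}}{K^2(k+2)}\Big)^2\le\frac{r_{k,i}^2}{32}. \tag{13}$$
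By (11), those of trial $k$ contribute at most $\big(2^{11}\kappa R_k/(K^2(k+2))\big)^2$. This bound grows by a factor of at least $16/9$ from $k$ to $k+1$. Its sum over $k\le m$ is thus at most three times the last term. Since $h_\sigma=0$ at the start of the call, (12) gives
$$S(\mathcal I)\le6\Big(\frac{2^{11}\kappa R}{K^2(m+2)}\Big)^2\le\Big(\frac{R}{K(m+2)}\Big)^2.$$

*Assertion 2.* Trial $k=m-1$ was completed without a return. Let $\mathcal I_0,\dots,\mathcal I_k$ be its stages and put $r_i=r_{k,i}$, so that $r_0=R/2$. Define
$$a_0=\sigma/4,\qquad a_{i+1}=a_i+\frac{\sigma}{16q_{k,i}}.$$
Since $\sum_{i=0}^k1/q_{k,i}\le2$, we have $a_{k+1}\le3\sigma/8$.

Call stage $i$ *good* if $h_{a_{i+1}}(v_n)\le r_i/4$ for some $n\in\mathcal I_i$. If it is not good, Lemma 2.3 and (11) give
$$E_{a_i}(\mathcal I_i)\ge t_{k,i}\cdot\frac{\sigma}{32\kappa q_{k,i}}\cdot\frac{r_i}{4}=r_i^2. \tag{14}$$
If it is good and $S(\mathcal I_i)\le r_i^2/8$, apply (8) from step $n$ to the end of the stage. This shows that
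$$h_{a_{i+1}}\le r_i/2\quad\text{at the end of stage }i. \tag{15}$$

Suppose that stage $0$ is good. By assertion 1, $S(\mathcal I_0)\le r_0^2/8$, so (15) holds for $i=0$.

Now let $1\le i\le k$ and assume (15) for $i-1$. Stage $i$ then starts with $h_\sigma\le h_{a_i}\le r_i$. By (12) and (13), $S(\mathcal I_i)\le r_i^2/8$. By (8), $2E_{a_i}(\mathcal I_i)\le9r_i^2/8$, which excludes (14). So stage $i$ is good, and (15) holds for $i$.

At the end of the trial, (7) and (15) bound the residual by $a_{k+1}+r_k/2\le\sigma/2$. The call would have returned, a contradiction.

Therefore stage $0$ is not good. Assertion 2 follows from $h_{\sigma/4}\ge h_{a_1}$ and from (14) with $i=0$.

*Assertion 3.* For $m\ge1$ it follows from assertions 1 and 2. In trial $0$, own steps have $\gamma_n=16\kappa/K^6\le1/64$. By Proposition 2.1 the residual does not increase, so there are no subcalls. Since $\rho_n>\sigma/2$, (7) gives $e_{\sigma/4}(v_n)\ge\rho_n^2/4$. Hence $\gamma_n^2\rho_n^2\le\gamma_ne_{\sigma/4}(v_n)/16$ at every step. □

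Next we show that subcalls work on a much smaller scale, and we bound the clock. Put $\Lambda=2^{14}\kappa$.

**Lemma 4.2** *Let $\mathcal I$ be an initial segment of a call of level $\sigma$, with trial $m$ and radius $R$. Then:*

1. *If $\mathcal I'\subset\mathcal I$ is an initial segment of a subcall, its radius satisfies $R'\le\dfrac{2R}{K(m+2)}\le\dfrac RK$.*
2. *$\Gamma(\mathcal I)\le\Lambda R/\sigma$, and any two iterates of $\mathcal I$ are at distance at most $3\Lambda R$.*

**Proof** Let $\sigma'$ be the level of the subcall. If the trial of $\mathcal I'$ is at least $1$, Proposition 4.1 and (8) give
$$R'^2/4\le E_{\sigma'/4}(\mathcal I')\le E_\sigma(\mathcal I)\le S(\mathcal I)/2.$$
If its trial is $0$, then $R'=\sigma'/4$. By (9), $\sigma'\le\sigma+\sqrt{S(\mathcal I)}$, and also $\sigma\le\sigma'/2$. In both cases $R'\le2\sqrt{S(\mathcal I)}$. Assertion 1 now follows from Proposition 4.1.

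We prove the bound on $\Gamma$ by induction on the length of $\mathcal I$. Consider one round in trial $k$. The levels of its subcalls exceed $K\sigma$, and each is at most half the previous one. Their reciprocals therefore sum to at most $2/(K\sigma)$. Apply assertion 1 to the part of $\mathcal I$ that ends with this round. Together with the induction hypothesis, it shows that these subcalls advance the clock by at most
$$\frac{4\Lambda R_k}{K^2(k+2)\sigma}.$$

In stage $(k,i)$, the rounds before the last advance the clock by less than $t_{k,i}$ in total. The own step of the last round adds at most $t_{k,i}$. The same holds for an unfinished stage. Summing over stages and using (11), we obtain
$$\Gamma(\mathcal I)\le\sum_{k=0}^m\Big(2^{12}\kappa+\frac{4\Lambda}{K^2}\Big)\frac{R_k}{\sigma}\le\Big(2^{13}\kappa+\frac{8\Lambda}{K^2}\Big)\frac R\sigma\le\frac{\Lambda R}{\sigma}.$$
By (9), every iterate of $\mathcal I$ is within $(\Lambda+1)R$ of the first one. This gives the last claim. □

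### 4.2 The depth of the recursion

A call that needs a subcall must already have traveled a distance comparable to its radius. We show that the displacements of nested calls make nearly obtuse angles with one another. This limits their number.

**Proposition 4.3** *At most $2d+1$ calls are active at any step.*

**Proof** Suppose that step $n$ is made inside $2d+2$ successively nested calls, numbered from the outermost. Let $\mathcal I_j$ be the initial segment of call $j$ that ends with step $n$. In this proof, $R_j$ denotes its radius and $\sigma_j$ the level of call $j$. Put $v=v_{n+1}$.

By Lemma 4.2 and $\sigma_{j+1}\le4R_{j+1}$, for $j\le2d+1$ we have
$$R_{j+1}\le R_j/K,\qquad\sigma_{j+1}>K\sigma_j,\qquad\sigma_j\le4R_j/K^2. \tag{16}$$
In particular, these segments $\mathcal I_j$ have trial at least $1$. All indices $i,j$ below are at most $2d+1$.

*Step 1: each call has moved.* Fix $j$, and let $m$ be the trial of $\mathcal I_j$. Let $x$ be the first iterate of stage $(m-1,0)$ of call $j$. Put $\tau=R_j/(2\sigma_j)$, define $z$ by $z+\tau Gz=x$, and let $\ell=\|x-z\|=\tau\|Gz\|$.

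We have $\ell>R_j/8$. This follows from Proposition 4.1(2) if $\|Gz\|\le\sigma_j/4$, and from the definition of $\tau$ otherwise.

Suppose that all iterates $v_k$ of this stage lie within $R_j/16$ of $x$. Then
$$\langle Gv_k,v_k-z\rangle\ge\langle Gz,v_k-z\rangle\ge\frac{\ell^2}{2\tau}.$$
The stage advances the clock by at least $t_{m-1,0}=256\kappa\tau$. Summing the increments of $\|v_k-z\|^2$ over the stage gives
$$0\le\ell^2-256\,\ell^2+S(\mathcal I_j).$$
This contradicts $S(\mathcal I_j)\le R_j^2/K^2$.

Thus two iterates of $\mathcal I_j$ are more than $R_j/16$ apart. One of them, say $v_{k_j}$, is more than $R_j/32$ from $v$. With $w_j=v-v_{k_j}$, Lemma 4.2 gives
$$R_j/32<\|w_j\|\le3\Lambda R_j. \tag{17}$$
By (9) and Proposition 4.1(1), there are $y_j,y_j'\in C_{\sigma_j}$ with
$$\|y_j-v_{k_j}\|\le R_j/K,\qquad\|y_j'-v\|\le R_j/K. \tag{18}$$
Put $u_j=w_j/\|w_j\|$ and $\eta=256\Lambda/K$. By (10), $\eta\le1/(16d^2)$.

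*Step 2: the directions are nearly obtuse.* Let $i<j$. By (16)–(18), every iterate $v_k$ of $\mathcal I_j$ satisfies
$$\|v_k-y_i\|\le3\Lambda R_j+\|w_i\|+R_i/K\le2\|w_i\|.$$
By monotonicity,
$$\langle Gv_k,v_k-y_i\rangle\ge\langle Gy_i,v_k-y_i\rangle\ge-2\sigma_i\|w_i\|.$$
Summing the increments of $\|v_k-y_i\|^2$ from $v_{k_j}$ to $v$, we get
$$2\langle w_j,v-y_i\rangle-\|w_j\|^2=\|v-y_i\|^2-\|v_{k_j}-y_i\|^2\le4\sigma_i\Gamma(\mathcal I_j)\|w_i\|+S(\mathcal I_j).$$
Proposition 4.1, Lemma 4.2 and (16)–(18) also give
$$\sigma_i\Gamma(\mathcal I_j)\le\frac{32\Lambda}{K}\|w_j\|,\qquad S(\mathcal I_j)\le\|w_j\|^2\le\frac{96\Lambda}{K}\|w_i\|\|w_j\|,\qquad\|(v-y_i)-w_i\|\le\frac{32}{K}\|w_i\|.$$
Consequently,
$$\langle u_i,u_j\rangle\le\frac{160\Lambda+32}{K}\le\eta. \tag{19}$$

*Step 3: the directions are close to the range of $P$.* Apply Assumption 2 to $y_j$ and $y_j'$. Using (16), (18) and $\mu\le K$, we find
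$$\|w_j\|\le\|Pw_j\|+\frac{4R_j}{K}+2\mu\sigma_j\le\|Pw_j\|+\frac{12R_j}{K}.$$
By (17),
$$\|Pu_j\|\ge1-\eta. \tag{20}$$

*Step 4: counting.* For nonnegative $c_1,\dots,c_{2d+1}$, (19) gives $\|\sum c_ju_j\|^2\le(1+2d\eta)\sum c_j^2$. Splitting arbitrary real coefficients into positive and negative parts, we obtain
$$\Big\|\sum c_ju_j\Big\|^2\le2(1+2d\eta)\sum c_j^2.$$
By duality, $\sum_j\langle u_j,u\rangle^2\le2(1+2d\eta)$ for every unit vector $u$. Sum this over an orthonormal basis of the range of $P$ and use (20):
$$(2d+1)(1-2\eta)\le\sum_j\|Pu_j\|^2\le2d(1+2d\eta).$$
Hence $1\le(4d^2+4d+2)\eta\le10d^2\eta\le10/16$, a contradiction. □

### 4.3 Convergence rate

Let $\Delta=\operatorname{dist}(v_0,Z)$, which we may assume positive, and put
$$\varepsilon_n=32\,\Delta\cdot2^{-K^{-6/5}\,n^{1/(10d+5)}}. \tag{21}$$

**Theorem 4.4** *Let $T$ be maximal monotone with $Z\ne\emptyset$, and let Assumptions 1 and 2 hold. Let $(v_n)$ be generated by (2) with the rule of Section 3. Then:*

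1. *For every $\varepsilon\in(0,\Delta]$, an iterate with $\lambda\|T_\lambda(v_n)\|\le\varepsilon$ is reached after at most*
$$\Big(K^6\big(5+\log_2(\Delta/\varepsilon)\big)^5\Big)^{2d+1} \tag{22}$$
*iterations. Moreover, $\min_{k\le n}\lambda\|T_\lambda(v_k)\|\le\varepsilon_n$ for all $n$.*
2. *We have $\|v_n-z\|\le\|v_0-z\|$ for all $n$ and all $z\in Z$, and $(v_n)$ converges strongly to a root $v_\infty$.*
3. *Suppose also that $\operatorname{dist}(x,Z)\le C\|Gx\|^\theta$ on a set containing the iterates, with $C,\theta>0$. Then $\|v_n-v_\infty\|\le2C\varepsilon_n^\theta$ for all $n$.*

**Proof** Let $\mathcal I=[n_0,n_1)$ be an initial segment of a call of level $\sigma$, and let $z\in Z$. Since $z\in C_{\sigma/4}$, Proposition 4.1(3) gives
$$\|v_{n_1}-z\|^2\le\|v_{n_0}-z\|^2-2E_{\sigma/4}(\mathcal I)+S(\mathcal I)\le\|v_{n_0}-z\|^2-E_{\sigma/4}(\mathcal I). \tag{23}$$
Applying this to successive outermost calls, we obtain
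$$\|v_n-z\|\le\|v_{n_0}-z\|\quad\text{for all }n\ge n_0,\text{ whenever an outermost call starts at }n_0. \tag{24}$$
In particular, $\operatorname{dist}(v_n,Z)\le\Delta$ for all $n$.

*Assertion 1.* Put $L=5+\log_2(\Delta/\varepsilon)$, and consider a call of level $\sigma>\varepsilon$. If it reaches trial $m\ge1$, then (23) and Proposition 4.1(2) give $R_m\le2\Delta$. Hence $m+2\le L$ in every trial. The call therefore has at most $L$ trials, at most $L$ stages per trial, and at most $K^6L^4$ own steps in total.

An own step in trial $m$ has $\gamma_n\le2^m$. Since $G$ is $1$-Lipschitz, the residual after this step is at most $2^{m+1}K\sigma$. The step is thus followed by at most $m+1\le L-1$ subcalls.

By Proposition 4.3, a call at depth $2d+1$ has no subcalls. Working upward through the depths, we see that an outermost call of level greater than $\varepsilon$ contains at most
$$K^6L^4\,(K^6L^5)^{2d}$$
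steps. In particular, it returns.

Since $\rho_0\le\Delta$ and each outermost call halves the residual, at most $L$ outermost calls have level greater than $\varepsilon$. Together they contain at most $(K^6L^5)^{2d+1}$ steps. This proves (22).

If $\varepsilon_n\le\Delta$, the bound (22) for $\varepsilon=\varepsilon_n$ equals $n$. So either $v_n$ is a root, or step $n$ belongs to an outermost call that starts at some $n_0\le n$ with
$$\rho_{n_0}\le\varepsilon_n. \tag{25}$$
If $\varepsilon_n>\Delta$, this alternative holds trivially. Assertion 1 follows.

*Assertion 2.* The inequality is (24), and convergence is clear if a root is reached. Otherwise let $x_k$ be the starting points of the outermost calls. They are bounded, and $Gx_k\to0$. Along a subsequence, $Px_k$ converges. By Assumption 2 this subsequence of $(x_k)$ is Cauchy, and its limit $v_\infty$ is a root. Now (24) with $z=v_\infty$ gives $v_n\to v_\infty$.

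*Assertion 3.* If $v_n$ is a root, then $v_n=v_\infty$. Otherwise take $n_0$ as in (25). By (24), both $v_n$ and $v_\infty$ lie within $\|v_{n_0}-z\|$ of every root $z$. Hence
$$\|v_n-v_\infty\|\le2\operatorname{dist}(v_{n_0},Z)\le2C\varepsilon_n^\theta.\qquad\square$$

**Remark** If $T$ is semialgebraic on $\mathbb R^d$, the error bound in assertion 3 holds on every ball, by the Łojasiewicz inequality (see [4]). The rule does not use $C$ or $\theta$. The operator of Example 1 is semialgebraic and is the gradient of a convex function. For it, $\|v_n\|=O(\exp(-cn^{1/25}))$ from every starting point.

**Remark** The residuals are not monotone. For a prescribed horizon $n$, one may switch to $\gamma_k=1$ as soon as $\rho_k\le\varepsilon_n$, using an upper bound for $\Delta$ in (21). Proposition 2.1 then gives the bound for the last iterate.

No predetermined factors can give such a last-iterate bound, even for linear $T$ on $\mathbb R$. In that case $Gv=sv$ with $s\in[0,1)$, and Markov's inequality for polynomials gives
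$$\sup_{0\le s<1}\Big|s\prod_{k<n}(1-\gamma_ks)\Big|\ge\frac1{2(n+1)^2}.$$
Some restriction on the dimension is also necessary, since polynomial lower bounds hold for adaptive methods on linear problems of unrestricted dimension [18].

## 5 Special cases

### 5.1 Convex minimization

**Corollary 5.1** *Let $f$ be closed, proper and convex on $\mathbb R^d$, with a minimizer. Use the rule with $\kappa=1$ and $K=2^{26}d^2$.*

1. *The scheme (2) for $T=\partial f$ satisfies (3), and*
$$\min_{k\le n}f(J_\lambda^Tv_k)-\min f\le\Delta\varepsilon_n/\lambda.$$
2. *Suppose that $f$ has a $\beta$-Lipschitz gradient. Gradient descent $v_{n+1}=v_n-(\gamma_n/\beta)\nabla f(v_n)$, with the rule applied to $G=\nabla f/\beta$, satisfies*
$$\min_{k\le n}\|\nabla f(v_k)\|\le\beta\varepsilon_n,\qquad\min_{k\le n}f(v_k)-\min f\le\beta\Delta\varepsilon_n.$$

**Proof** In the second case $G$ is firmly nonexpansive, by the Baillon–Haddad theorem [3]. In both cases $G$ is the gradient of a convex function, so Assumption 1 holds with $\kappa=1$. Theorem 4.4 bounds the residuals.

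Let $z$ be the minimizer nearest to $v_0$. All $v_k$, and in the first case all $J_\lambda^Tv_k$, lie within $\Delta$ of $z$. The bounds on $f$ follow from the subgradient inequality. □

**Remark** Theorem 4.4 also has infinite-dimensional applications. Let $\Omega$ be a bounded connected Lipschitz domain. On $L^2(\Omega)$ consider
$$f(u)=\tfrac12\int_\Omega|\nabla u|^2+\psi(u),$$
where $\psi$ is closed, proper and convex and $f=+\infty$ outside $H^1(\Omega)$. Suppose that $f$ is proper and has a minimizer. Poincaré's inequality gives (6) for $T=\partial f$, with $P$ the projection onto the constants. The theorem applies with $d=1$.

### 5.2 The Douglas–Rachford scheme

For maximal monotone $A$ and $B$, the relaxed Douglas–Rachford scheme is (4) with the firmly nonexpansive map
$$G=J_\lambda^B-J_\lambda^A(2J_\lambda^B-I); \tag{26}$$
see [9, 16]. This map need not be a gradient when $A$ and $B$ are subdifferentials. The quadratic term in Assumption 1 accommodates it.

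**Proposition 5.2** *Let $A$ and $B$ be subdifferentials of closed proper convex functions. Suppose that one of $\lambda A$, $\lambda B$, $(\lambda A)^{-1}$, $(\lambda B)^{-1}$ is everywhere defined and $\ell$-Lipschitz, with $\ell>0$. Then (26) satisfies Assumption 1 with $\kappa=1+\ell/2$.*

**Proof** For triples $\xi=(\xi_0,\xi_1,\xi_2)$ and $\zeta=(\zeta_0,\zeta_1,\zeta_2)$ of vectors, define
$$c(\xi,\zeta)=\langle\xi_1-\xi_0,\zeta_1-\zeta_0\rangle-\langle\xi_2-\xi_0,\zeta_1-\zeta_2\rangle,\qquad|\xi|^2=\|\xi_1-\xi_0\|^2+\|\xi_2-\xi_0\|^2.$$
If $\xi_i\in\partial\varphi(\zeta_i)$ for a convex $\varphi$, adding three subgradient inequalities gives $c(\xi,\zeta)\ge0$. If $\nabla\varphi$ is $\ell$-Lipschitz, we may instead add the standard inequalities
$$\varphi(\zeta_j)\ge\varphi(\zeta_i)+\langle\xi_i,\zeta_j-\zeta_i\rangle+\|\xi_i-\xi_j\|^2/(2\ell).$$
This gives $c(\xi,\zeta)\ge|\xi|^2/(2\ell)$. The antisymmetric form
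$$[\xi,\zeta]:=c(\xi,\zeta)-c(\zeta,\xi)=\langle\xi_1-\xi_0,\zeta_2-\zeta_0\rangle-\langle\xi_2-\xi_0,\zeta_1-\zeta_0\rangle$$
is bounded in absolute value by $|\xi||\zeta|$.

Take the triple $v=(z,x,y)$. Define, componentwise,
$$u=J_\lambda^Bv,\quad b=v-u,\quad w=J_\lambda^A(2u-v),\quad a=2u-v-w,\quad g=Gv.$$
Then $b_i\in\lambda Bu_i$, $a_i\in\lambda Aw_i$ and $g=u-w=a+b$. Bilinearity gives the two identities
$$\begin{aligned}c(g,v)&=c(b,u)+c(a,w)+c(g,g)+[g,b]\\&=c(u,b)+c(w,a)+c(g,g)+[g,u].\end{aligned}$$
All terms $c(\cdot,\cdot)$ on the right are nonnegative, because inverses of subdifferentials are subdifferentials. Also $[g,b]=-[g,a]$ and $[g,u]=[g,w]$.

According to which of the four operators is Lipschitz, choose $\xi=a$, $b$, $w$ or $u$. In each case,
$$c(g,v)\ge\frac{|\xi|^2}{2\ell}-|g||\xi|\ge-\frac\ell2|g|^2.$$
Finally, $c(g,v)=e(x,z)-\langle Gy-Gz,x-y\rangle$, and (5) gives $|g|^2\le e(x,z)+\|Gy-Gz\|^2$. □

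### 5.3 The generalized ADMM

Consider the model
$$\min_x\ f(x)+g(Mx), \tag{27}$$
where $f$ and $g$ are closed, proper and convex on Euclidean spaces and $M\ne0$ is a matrix with $d$ rows. The generalized ADMM is
$$\begin{aligned}x_{n+1}&\in\arg\min_x\ f(x)+\langle p_n,Mx\rangle+\tfrac\lambda2\|Mx-y_n\|^2,\\ s_n&=\gamma_nMx_{n+1}+(1-\gamma_n)y_n,\\ y_{n+1}&=\arg\min_y\ g(y)-\langle p_n,y\rangle+\tfrac\lambda2\|s_n-y\|^2,\\ p_{n+1}&=p_n+\lambda(s_n-y_{n+1}).\end{aligned} \tag{28}$$
We assume that the $x$-subproblems have solutions and that $p_0\in\partial g(y_0)$. We also assume that there is a triple with $y^*=Mx^*$, $-M^\top p^*\in\partial f(x^*)$ and $p^*\in\partial g(y^*)$.

**Corollary 5.3** *Suppose in addition that one of the following holds, and define $\ell$ accordingly:*

- *$f$ is $\alpha$-strongly convex, and $\ell=\lambda\|M\|^2/\alpha$;*
- *$g$ is $\alpha$-strongly convex, and $\ell=\lambda/\alpha$;*
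- *$g$ has a $\beta$-Lipschitz gradient, and $\ell=\beta/\lambda$;*
- *$f$ has a $\beta$-Lipschitz gradient, $MM^\top\succeq\nu I$ with $\nu>0$, and $\ell=\beta/(\lambda\nu)$.*

*Choose $\gamma_n$ by the rule, with $\kappa=1+\ell/2$, $\mu=0$ and $\rho_n=\lambda\|Mx_{n+1}-y_n\|$. Then for some $C$ and all $n$,*
$$\min_{k\le n}\Big(\|Mx_{k+1}-y_k\|+\big|f(x_{k+1})+g(y_k)-f(x^*)-g(y^*)\big|\Big)\le C\,2^{-K^{-6/5}\,n^{1/(10d+5)}}.$$

**Proof** We use the correspondence from [9]. Put $A=\partial(f^*\circ(-M^\top))$, $B=\partial g^*$, and
$$v_n=p_n+\lambda y_n,\qquad\tilde p_n=p_n+\lambda(Mx_{n+1}-y_n).$$
The optimality conditions in (28) give $p_n\in\partial g(y_n)$ and $-M^\top\tilde p_n\in\partial f(x_{n+1})$. Hence $p_n=J_\lambda^Bv_n$ and $\tilde p_n=J_\lambda^A(2p_n-v_n)$. For the map (26), it follows that
$$Gv_n=p_n-\tilde p_n=\lambda(y_n-Mx_{n+1}),\qquad v_{n+1}=v_n-\gamma_nGv_n.$$
The point $p^*+\lambda y^*$ is a zero of $G$. By the duality between smoothness and strong convexity, each listed condition implies the hypothesis of Proposition 5.2. So Theorem 4.4 applies.

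The subgradient inequalities give
$$\langle p^*,y_n-Mx_{n+1}\rangle\le f(x_{n+1})+g(y_n)-f(x^*)-g(y^*)\le\langle\tilde p_n,y_n-Mx_{n+1}\rangle+\langle p_n-\tilde p_n,y_n-y^*\rangle.$$
Since $(v_n)$ is bounded, so are $(y_n)$ and $(\tilde p_n)$. Both bounds are therefore $O(\rho_n)$. □

This covers $\ell_1$-regularized least squares and total variation denoising. Recent dimension-free bounds for the Douglas–Rachford scheme with a smooth term and bounded relaxation factors are of order $1/n$ in the objective [15].

## 6 The case without Assumption 1

Rotations by small angles give the known worst cases for the PPA [13], but the angle depends on the number of iterations. The following construction places such rotations on a sequence of annuli. It yields one operator on which all relaxation factors are slow, including factors chosen with full knowledge of the problem.

**Theorem 6.1** *For every $\delta>0$ there is a continuous maximal monotone $T:\mathbb R^2\to\mathbb R^2$ with $Z=\{0\}$ and the following property. For $\lambda=1$, every $v_0\ne0$ and every real sequence $(\gamma_n)$, the iterates (2) satisfy*
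$$\limsup_{n\to\infty}\ n^{1+\delta}\min_{k\le n}\|T_1(v_k)\|^2=\infty.$$

**Proof** Fix $p\ge2$ with $1/(p-1)<\delta$. We first construct a continuous nondecreasing function $\omega:(0,\infty)\to(0,1)$.

Let $s_1=1/2$ and $\omega_1=s_1^{p-1}$, and put $\omega=\omega_1$ on $[\omega_1s_1,\infty)$. Given $s_k$ and $\omega_k$, put
$$\omega(r)=\omega_k\Big(\frac r{\omega_ks_k}\Big)^p\quad\text{on }[s_{k+1},\omega_ks_k].$$
Here $s_{k+1}\in(0,\omega_ks_k/2]$ is chosen so small that $\omega_{k+1}:=\omega(s_{k+1})\le s_{k+1}^{p-1}$. Put $\omega=\omega_{k+1}$ on $[\omega_{k+1}s_{k+1},s_{k+1}]$, and continue.

Away from the breakpoints, $0\le r\omega'\le p\omega$. Define
$$b(r)=r\omega(r),\qquad a(r)=\Big(\tfrac12\int_0^rt^3\omega'(t)^2\,dt\Big)^{1/2}.$$
Then $0<a\le pb/2$. Let $T(0)=0$, and let $T(x)$ have radial component $a(\|x\|)$ and tangential component $b(\|x\|)$.

In the polar frame, the symmetric part of the Jacobian of $T$ is
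$$\begin{pmatrix}a'&r\omega'/2\\ r\omega'/2&a/r\end{pmatrix}.$$
It has nonnegative diagonal and zero determinant. Integrating along segments that avoid the origin, and then using continuity, we see that $T$ is monotone. Being continuous and everywhere defined, it is maximal monotone.

Let $v=x+T(x)$ with $r=\|x\|>0$. For every real $\gamma$, the next iterate $v^+=x+(1-\gamma)T(x)$ lies on the line through $x$ with direction $T(x)$. Therefore
$$\|v^+\|^2\ge\frac{r^2}{1+a^2/b^2},\qquad\|v\|^2=(r+a)^2+b^2. \tag{29}$$
In particular, $r\le\|v\|\le(1+p)r$ and $\|v^+\|\ge c\|v\|$, where $c=1/(p(p+1))$.

Below, $k$ is large and all constants depend only on $p$. If $c^2s_k\le\|v\|\le s_k$, then $r\in[\omega_ks_k,s_k]$. On this interval $b=\omega_kr$ and $a=a(\omega_ks_k)\le p\omega_k^2s_k/2$. Since $r\ge c^2s_k/(1+p)$, (29) gives
$$\|v^+\|\ge(1-C\omega_k^2)\|v\|.$$
If $\|v\|>s_k$, then $\|v^+\|\ge cs_k$.

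Consider the quantity $\min\{\|v_n\|,cs_k\}$. For large $k$ it starts at $cs_k$. While it is at least $c^2s_k$, each step retains at least the fraction $1-C\omega_k^2$ of it. Hence
$$\|v_n\|\ge c^2s_k\quad\text{for all }n\le n_k:=\lfloor1/(2C\omega_k^2)\rfloor.$$
For these $n$,
$$\|T_1(v_n)\|\ge b\Big(\frac{c^2s_k}{1+p}\Big)\ge c'\omega_ks_k\ge c'\omega_k^{p/(p-1)}.$$
Thus $\min_{n\le n_k}\|T_1(v_n)\|^2\ge c''n_k^{-p/(p-1)}$. Since $n_k\to\infty$ and $p/(p-1)<1+\delta$, the assertion follows. □

## 7 Conclusions

Under an angle condition and in fixed effective dimension, the relaxation factor alone gives the generalized PPA polylogarithmic iteration complexity. This includes every solvable convex minimization problem in $\mathbb R^d$, however degenerate its minimizers are. For general monotone operators, even in the plane, relaxation cannot improve the exponent obtained in [6].

We have not determined the best power of the logarithm. In particular, we do not know whether it must grow with $d$, or whether some rule converges linearly for all convex functions in each fixed dimension. It also remains open to find a rule with a comparable guarantee and constants small enough for computation.
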